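\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{A short proof of asymptotic optimality for weighted random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
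\maketitle

\begin{abstract}
A random forest (RF) usually gives the same weight to every tree. Chen, Yu and Zhang chose the weights by Mallows-type criteria, in one step or in two. For trees whose splits ignore the responses, they showed that both choices asymptotically attain the smallest squared loss and risk. In this paper, we give a short, self-contained proof of their two theorems under the same regularity conditions. With $M_n$ trees, the loss is a quadratic form in the weights, so its fluctuations lie in a space of random variables of dimension at most $M_n^2$. In such a space, a variance bound for each weight vector becomes a uniform bound at the cost of the dimension. The required properties of bootstrapped trees all follow from one inequality for the bootstrap counts. When the response has finite variance, the proof also relaxes the rate condition for the two-step method.
\end{abstract}

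\section{Introduction}\label{sec:intro}

The random forest (RF) of \citet{breiman} predicts by averaging regression trees grown on bootstrap samples. Because the trees differ in accuracy, one may ask whether the data can select weights that do as well as the best weights in hindsight. This property is called asymptotic optimality.

The question has a long history in model averaging. Building on \citet{li}, \citet{hansen} proves that the Mallows criterion is asymptotically optimal for nested least squares estimators with discrete weights. \citet{wan} allow non-nested models and continuous weights. \citet{zhang} shows that, with bounded fourth moments, it is enough for the smallest risk to dominate the squared number of models, and \citet{peng25} builds finite-sample bounds on that work. \citet{peng26} obtains sharp oracle inequalities for affine estimators by chaining and peeling, assuming i.i.d.\ sub-Gaussian errors with known variance. These results do not cover the forest problem. There the hat matrices are not symmetric, the errors are heteroscedastic with only four moments, and the penalty is built from residuals.

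\citet{cyz}, henceforth CYZ, treat this problem for two methods, 1step-WRF$_{\mathrm{opt}}$ and 2steps-WRF$_{\mathrm{opt}}$. (Our statements and comparisons refer to their preprint; an expanded version is \citealp{cyz24}.) Their proof is a reduction to the averaging theory of \citet{qiu}. They check six conditions of that theory through a five-part lemma on tree matrices, also taken from \citet{qiu}. The theory in turn rests on a series of separate uniform bounds for remainder terms, which CYZ adapt to random predictors.

We replace this reduction with a direct argument in three steps.
\begin{enumerate}
\item Compute two variances at a \emph{fixed} weight vector (Lemma~\ref{lem:var}).
\item Make both bounds uniform in the weights by counting dimensions (Lemma~\ref{lem:dim}).
\item Pass from errors to residuals by one application of H\"older's inequality, which serves both methods.
\end{enumerate}
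No trace inequalities for pairs of trees are needed. The facts we use about single trees are proved in Lemma~\ref{lem:tree}, for the usual multinomial bootstrap. We also dispense with two bounds used by CYZ that are not among their conditions. One is that the diagonal entries of the bootstrapped hat matrices are uniformly $O(n^{-1/2})$. The other is that the largest difference between a squared residual and a squared error has bounded second moment.

The ingredients are classical. Comparing both the loss and the criterion with the risk is the scheme of \citet{li}. The orthonormal expansion in Lemma~\ref{lem:dim} is standard for finite-dimensional classes \citep[see, e.g.,][]{kolt}. Its closest precedent here is a Cauchy--Schwarz argument of \citet{qiu}, reproduced in Appendix C.5 of CYZ, for a remainder that is linear in the weights; see also \citet{zhang}. That argument normalizes by a matrix constructed from the risk. We normalize by the covariance of the remainder itself, so the same two lines handle the whole quadratic loss. Lemma~\ref{lem:var} is an elementary relative of the inequalities of \citet{whittle}. Lemma~\ref{lem:tree} uses Poissonization and a union bound over boxes, a familiar device for trees \citep[see, e.g.,][]{ww}.

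Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the criteria and the theorems, and Section~\ref{sec:concl} gives closing remarks. Appendix A contains the conditions and all proofs.

\section{Model and Problem Formulation}\label{sec:model}

We observe a random sample $\{y_i,\x_i\}_{i=1}^n$, where $\x_i\in\mathbb{R}^p$ and $p$ is fixed. Write
\[
y_i=\mu_i+e_i,\qquad \mu_i=\E(y_i\mid\x_i),\qquad \sigma_i^2=\E(e_i^2\mid\x_i).
\]
Let $\y,\bmu,\e$ be the corresponding vectors and $\X$ the matrix of predictors. The variances may differ and need not be bounded away from zero. Since $y_1$ is integrable,
\begin{equation}\label{eq:l1}
\|\bmu\|_1=\sum_{i=1}^n|\mu_i|=O_p(n).
\end{equation}
This is our only use of identical distribution. Independent observations satisfying (\ref{eq:l1}), including fixed designs, are therefore covered too.

The forest has a nonrandom number $M_n$ of trees. Let $h_{mi}$ count the appearances of observation $i$ in the $m$th bootstrap sample. Thus $\bh_m=(h_{m1},\ldots,h_{mn})$ is multinomial with $n$ trials and equal probabilities. Let $\Theta$ collect any other randomness used for splitting. The data, $\Theta$ and $\bh_1,\ldots,\bh_{M_n}$ are mutually independent. Tree $m$ partitions $\mathbb{R}^p$ into axis-parallel boxes, using only $(\X,\bh_m,\Theta)$. This is the split-unsupervised setting of the theorems of CYZ; the particular splitting rule plays no role.

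We identify a leaf with the set $A$ of all indices $i$, in-bag or not, for which $\x_i$ falls in it. Its size is $n_A=\sum_{i\in A}h_{mi}$, and $\underline n$ denotes the smallest leaf size in the forest. The fitted vector of tree $m$ is $\bP_m\y$, where
\[
(\bP_m)_{ij}=\begin{cases}h_{mj}/n_A,&\text{if $i$ and $j$ lie in the same leaf $A$},\\ 0,&\text{otherwise.}\end{cases}
\]

\section{Mallows-type Weighted RFs}\label{sec:main}

For $\w$ in $\cH=\{\w\in[0,1]^{M_n}:\sum_m w_m=1\}$, put $\bP(\w)=\sum_m w_m\bP_m$, with entries $P_{ij}(\w)$. Let $\cF$ be the $\sigma$-field generated by $\X$, $\Theta$ and the bootstrap counts, and write $\E_*=\E(\,\cdot\mid\cF)$. The loss, the risk and the smallest risk are
\[
L_n(\w)=\|\bP(\w)\y-\bmu\|^2,\qquad R_n(\w)=\E_*L_n(\w),\qquad \xi_n=\inf_{\w\in\cH}R_n(\w).
\]
CYZ display only $\X$ in the conditioning, but they too hold the tree matrices fixed when computing the risk (see their Appendix C.5).

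\subsection{Mallows-type Weight Choice Criteria}

Let $\hat\e(\w)=\y-\bP(\w)\y$. The starting point is the infeasible criterion of \citet{zhao},
\[
C_n(\w)=\|\hat\e(\w)\|^2+2\sum_{i=1}^n e_i^2P_{ii}(\w).
\]
The 1step-WRF$_{\mathrm{opt}}$ uses a minimizer $\widehat\w$ over $\cH$ of
\[
C_n'(\w)=\|\hat\e(\w)\|^2+2\sum_{i=1}^n\hat e_i(\w)^2P_{ii}(\w).
\]
The 2steps-WRF$_{\mathrm{opt}}$ starts from the equal weights $\w_0$ and sets $\hat\sigma^2=\|\hat\e(\w_0)\|^2/n$. It then computes minimizers $\w^*$ and $\widetilde\w$ over $\cH$ of, respectively,
\[
C_n^0(\w)=\|\hat\e(\w)\|^2+2\hat\sigma^2\sum_{i=1}^nP_{ii}(\w),\qquad
C_n''(\w)=\|\hat\e(\w)\|^2+2\sum_{i=1}^n\hat e_i(\w^*)^2P_{ii}(\w).
\]

\subsection{Asymptotic Optimality}

The next two statements contain Theorems 1 and 2 of CYZ. Conditions \ref{c1}--\ref{c4} are theirs and are recalled in Appendix A.1. All limits are taken as $n\to\infty$.

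\begin{theorem}[One-step weights]\label{thm1}
Under Conditions \ref{c1}--\ref{c3},
\begin{equation}\label{eq:opt}
\frac{L_n(\widehat\w)}{\inf_{\w\in\cH}L_n(\w)}\pto1
\qquad\text{and}\qquad
\frac{R_n(\widehat\w)}{\inf_{\w\in\cH}R_n(\w)}\pto1.
\end{equation}
If also $\{L_n(\widehat\w)-\xi_n\}/\xi_n\le c$ almost surely for some constant $c$, then
\begin{equation}\label{eq:mean}
\E\left|L_n(\widehat\w)/\xi_n-1\right|\to0.
\end{equation}
\end{theorem}

\begin{theorem}[Two-step weights]\label{thm2}
Under Conditions \ref{c1}--\ref{c4}, Theorem \ref{thm1} holds with $\widetilde\w$ in place of $\widehat\w$. If $\|\bmu\|^2=O_p(n)$, as is the case when $\E y_1^2<\infty$, then Condition \ref{c4} may be relaxed to $n^{1/4}/\xi_n\pto0$.
\end{theorem}

The risk of estimated weights can be read in two ways, and both are covered. In (\ref{eq:opt}) it is the function $R_n$ evaluated at those weights. In the proof of CYZ it is the expected loss, and their conclusion $\E\{L_n(\widehat\w)/\xi_n\}\to1$ follows from (\ref{eq:mean}). So does $\E_*L_n(\widehat\w)/\xi_n\to1$ in mean.

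\section{Conclusion}\label{sec:concl}

We have derived the asymptotic optimality of both weighted forests from a pointwise variance bound and a dimension count. The argument explains the condition $M_n^2/\xi_n\to0$. The relative fluctuation of the loss has variance $O_p(1/\xi_n)$ at each weight vector, and it ranges over a space of dimension at most $M_n^2$. Our variance calculation requires splits that ignore the responses, so the proof does not apply to CART trees.

\appendix
\section*{Appendix A. Proofs of Theorems \ref{thm1} and \ref{thm2}}

\subsection*{A.1 Regularity Conditions}

\begin{condition}\label{c1}
$M_n^2/\xi_n\to0$ almost surely.
\end{condition}
\begin{condition}\label{c2}
For some constant $v$ and all $i$, $\E(e_i^4\mid\x_i)\le v$ almost surely.
\end{condition}
\begin{condition}\label{c3}
$n^{1/2}/\underline n=O(1)$ almost surely.
\end{condition}
\begin{condition}\label{c4}
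$M_nn^{1/2}/\xi_n\to0$ almost surely.
\end{condition}

Conditions \ref{c1}--\ref{c3} are in force from now on. In particular $\xi_n\to\infty$, and we may work on the event $\xi_n>0$. Given $\cF$, the errors are independent and centered, with $\sigma_i^2\le v^{1/2}$.

All $O_p$ and $o_p$ terms are uniform in the weight vectors. We use the conditional Markov inequality in the following form: if $Z_n\ge0$ and $\E_*Z_n\pto0$, then $Z_n\pto0$. For matrices, $\|\cdot\|$ is the spectral norm.

\subsection*{A.2 Preliminary Results}

\begin{lem}[Dimension count]\label{lem:dim}
If each $Z(\w)$, $\w\in\cH$, is a linear combination of the same $D$ square-integrable random variables, then
\[
\E\sup_{\w}Z(\w)^2\le D\sup_{\w}\E Z(\w)^2.
\]
\end{lem}

\begin{proof}
Express the $D$ variables in an orthonormal basis $\phi_1,\ldots,\phi_k$ of their span, where $k\le D$. Then $Z(\w)=\sum_ja_j(\w)\phi_j$ with $\sum_ja_j(\w)^2=\E Z(\w)^2$, so $Z(\w)^2\le\{\E Z(\w)^2\}\sum_j\phi_j^2$. Take the supremum and then the expectation.
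\end{proof}

\begin{lem}[Variance]\label{lem:var}
For an $\cF$-measurable vector $\ba$ and matrix $\bB$, put $S(\ba,\bB)=\ba^\top\e+\sum_{i\ne j}B_{ij}e_ie_j$. Then
\[
\E_*S(\ba,\bB)^2\le2v^{1/2}\,\E_*\|\ba+\bB\e\|^2.
\]
\end{lem}

\begin{proof}
The variables $e_i$ and $e_ie_j$ ($i<j$) are mutually orthogonal given $\cF$. Hence
\[
\E_*S(\ba,\bB)^2=\sum_ia_i^2\sigma_i^2+\sum_{i<j}(B_{ij}+B_{ji})^2\sigma_i^2\sigma_j^2
\le2v^{1/2}\Big(\|\ba\|^2+\sum_{i,j}B_{ij}^2\sigma_j^2\Big).
\]
The last bracket equals $\E_*\|\ba+\bB\e\|^2$.
\end{proof}

\begin{lem}[Bootstrapped trees]\label{lem:tree}
There is an $\cF$-measurable $K_n=O_p(1)$ such that every $\bP=\bP(\w)$, $\w\in\cH$, satisfies
\[
\|\bP\|^2\le K_n,\qquad \sum_i(\bP^\top\bP)_{ii}^2\le K_n,\qquad
\sum_iP_{ii}^4\le\frac{K_n}{n},\qquad \max_i(\bP\bP^\top)_{ii}\le\frac{K_n}{n^{1/2}}.
\]
\end{lem}

\begin{proof}
We first show that, with probability tending to one,
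\begin{equation}\label{eq:box}
\sum_{i\in A}(1+h_{mi}^4)\le17\sum_{i\in A}h_{mi}+n^{1/3}
\end{equation}
for every $m$ and every nonempty index set $A$ cut out by a box. Given $\X$, there are at most $n^{2p}$ such sets. The rows of $\bP_m$ are probability vectors, so $\xi_n\le n(4\|\bmu\|_1^2+v^{1/2})=O_p(n^3)$. Condition \ref{c1} then forces $M_n\le n^2$ for large $n$.

Let $g_1,\ldots,g_n$ be independent Poisson variables with mean one. As $\E g_i^4=15$, the variables $U_i=2+g_i^4-17g_i$ are centered. For any integer $r\ge1$ we have $\E(\sum_{i\in A}U_i)^{2r}\le c_r|A|^r$, because only terms in which every index is repeated contribute. Thus (\ref{eq:box}) with $g_i$ in place of $h_{mi}$ fails with probability
\[
\Pr\Big(\sum_{i\in A}U_i>|A|+n^{1/3}\Big)\le\frac{c_r|A|^r}{(|A|+n^{1/3})^{2r}}\le c_rn^{-r/3}.
\]
The law of $\bh_m$ is that of $(g_i)$ given $\sum_ig_i=n$, an event of probability at least $1/(3n^{1/2})$ by Stirling's formula. The total failure probability is therefore at most $3c_rn^{2p+5/2-r/3}$, which tends to zero for $r=6p+8$.

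When (\ref{eq:box}) holds and $\underline n\ge n^{1/3}$, every leaf $A$ of tree $m$ has $|A|\le18n_A$ and $\sum_Ah_{mi}^2\le\sum_Ah_{mi}^4\le18n_A$. Summing over leaves gives $\sum_ih_{mi}^4\le18n$. The block of $\bP_m$ on $A$ consists of $|A|$ copies of the row $(h_{mi}/n_A)_{i\in A}$. Its squared norm is thus $|A|\sum_Ah_{mi}^2/n_A^2\le18^2$, and for $i\in A$,
\[
(\bP_m^\top\bP_m)_{ii}=\frac{|A|h_{mi}^2}{n_A^2}\le\frac{18h_{mi}^2}{\underline n},\qquad
(\bP_m)_{ii}\le\frac{h_{mi}}{\underline n},\qquad
(\bP_m\bP_m^\top)_{ii}\le\frac{18}{\underline n}.
\]
With Condition \ref{c3}, this gives the four bounds for all $\bP_m$ at once. Their left sides are convex in $\bP$, so they extend to $\bP(\w)$.
\end{proof}

\subsection*{A.3 Proof of Theorem \ref{thm1}}

Let $\w^\dagger$ minimize $R_n$ over $\cH$. Put $\bd_m=\bP_m\y-\bmu$ and $\bd(\w)=\sum_mw_m\bd_m$, so that $L_n(\w)=\|\bd(\w)\|^2$ and $\hat\e(\w)=\e-\bd(\w)$.

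\medskip\noindent\emph{Step 1: a fixed weight vector.}
Write $\bP=\bP(\w)$ and $\bb=\bP\bmu-\bmu$. Then $\bd(\w)=\bb+\bP\e$ and $R_n(\w)=\|\bb\|^2+\E_*\|\bP\e\|^2$. Expanding the squares gives
\begin{align*}
Z_1(\w)&:=C_n(\w)-\|\e\|^2-L_n(\w)=-2S(\bb,\bP),\\
Z_2(\w)&:=L_n(\w)-R_n(\w)=S(2\bP^\top\bb,\bP^\top\bP)+\sum_i(\bP^\top\bP)_{ii}(e_i^2-\sigma_i^2).
\end{align*}
By Lemma \ref{lem:tree}, $\E_*\|\bP^\top(2\bb+\bP\e)\|^2\le4K_nR_n(\w)$, and the last sum has conditional second moment at most $vK_n$. Lemma \ref{lem:var} therefore yields
\[
\E_*Z_1(\w)^2\le8v^{1/2}R_n(\w),\qquad
\E_*Z_2(\w)^2\le16v^{1/2}K_nR_n(\w)+2vK_n.
\]

\noindent\emph{Step 2: all weight vectors.}
We have
\[
Z_1(\w)=-2\sum_mw_mS(\bP_m\bmu-\bmu,\bP_m),\qquad
Z_2(\w)=\sum_{m,s}w_mw_s(\bd_m^\top\bd_s-\E_*\bd_m^\top\bd_s).
\]
Given $\cF$, the risk $R_n(\w)$ is a constant. For $k=1,2$, the ratios $Z_k(\w)/R_n(\w)$ are thus linear combinations of at most $M_n^2$ fixed variables. Lemma \ref{lem:dim}, applied conditionally, gives
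\[
\E_*\sup_{\w\in\cH}\{Z_k(\w)/R_n(\w)\}^2=O_p(M_n^2/\xi_n)=o_p(1).
\]
Hence
\begin{equation}\label{eq:unif}
L_n(\w)=\{1+o_p(1)\}R_n(\w),\qquad C_n(\w)-\|\e\|^2=\{1+o_p(1)\}R_n(\w).
\end{equation}

\noindent\emph{Step 3: residuals in place of errors.}
For $\bu,\w\in\cH$, let $Q(\bu,\w)=\sum_id_i(\bu)^2P_{ii}(\w)$, where $d_i(\bu)$ is the $i$th coordinate of $\bd(\bu)$. H\"older's inequality with exponents $4,4,2$ and Lemma \ref{lem:tree} give
\[
\Big|\sum_iP_{ii}(\w)e_id_i(\bu)\Big|\le\Big(\frac{K_n}{n}\sum_ie_i^4\Big)^{1/4}L_n(\bu)^{1/2}.
\]
Since $\sum_ie_i^4=O_p(n)$ and $0\le P_{ii}(\w)\le(K_n/n)^{1/4}$, we obtain
\begin{equation}\label{eq:plug}
\begin{gathered}
\sum_i\{\hat e_i(\bu)^2-e_i^2\}P_{ii}(\w)=Q(\bu,\w)+O_p\{L_n(\bu)^{1/2}\},\\
0\le Q(\bu,\w)\le(K_n/n)^{1/4}L_n(\bu).
\end{gathered}
\end{equation}
Take $\bu=\w$. By (\ref{eq:unif}) and $\xi_n\to\infty$, it follows that $C_n'(\w)-\|\e\|^2=\{1+o_p(1)\}R_n(\w)$.

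The inequality $C_n'(\widehat\w)\le C_n'(\w^\dagger)$ now gives $\xi_n\le R_n(\widehat\w)\le\{1+o_p(1)\}\xi_n$. By (\ref{eq:unif}), both $L_n(\widehat\w)/\xi_n$ and $\inf_{\w}L_n(\w)/\xi_n$ tend to one in probability. This proves (\ref{eq:opt}). If $0\le L_n(\widehat\w)/\xi_n\le1+c$, bounded convergence gives (\ref{eq:mean}). \qed

\subsection*{A.4 Proof of Theorem \ref{thm2}}

It is enough to show that
\begin{equation}\label{eq:goal}
L_n(\w^*)^{1/2}+Q(\w^*,\w^\dagger)=o_p(\xi_n).
\end{equation}
Indeed, (\ref{eq:unif}) and (\ref{eq:plug}) with $\bu=\w^*$ then give
\[
C_n''(\w)-\|\e\|^2=\{1+o_p(1)\}R_n(\w)+2Q(\w^*,\w).
\]
As $Q\ge0$, comparing $\widetilde\w$ with $\w^\dagger$ yields $R_n(\widetilde\w)\le\{1+o_p(1)\}\xi_n$, and the proof ends as before.

To bound $L_n(\w^*)$, note that Lemma \ref{lem:tree} gives $\sum_iP_{ii}(\w)^2\le K_n^{1/2}$ and $n\hat\sigma^2\le(1+K_n^{1/2})^2\|\y\|^2=O_p(n+\|\bmu\|^2)$. By the Cauchy--Schwarz inequality,
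\[
|C_n^0(\w)-C_n(\w)|\le2K_n^{1/4}\Big\{n^{1/2}\hat\sigma^2+\Big(\sum_ie_i^4\Big)^{1/2}\Big\}
=O_p(n^{1/2}+n^{-1/2}\|\bmu\|^2).
\]
So $C_n^0(\w^*)\le C_n^0(\w^\dagger)$ and (\ref{eq:unif}) imply
\begin{equation}\label{eq:pilot}
L_n(\w^*)=O_p(\xi_n+n^{1/2}+n^{-1/2}\|\bmu\|^2).
\end{equation}
If $\|\bmu\|^2=O_p(n)$, then by (\ref{eq:plug}) the left side of (\ref{eq:goal}) is $O_p(\xi_n^{1/2}+n^{-1/4}\xi_n+n^{1/4})$. This is $o_p(\xi_n)$ whenever $n^{1/4}/\xi_n\pto0$, and in particular under Condition \ref{c4}. The theorem is thus proved for responses with finite variance.

\subsection*{A.5 Completing Theorem \ref{thm2} for Responses with Infinite Variance}

The conditions of CYZ do not exclude $\E\mu_1^2=\infty$. To cover this case, we derive (\ref{eq:goal}) from Condition \ref{c4}, with no bound on $\bmu$ other than (\ref{eq:l1}).

For $\bP=\bP(\w^\dagger)$, the last bound of Lemma \ref{lem:tree} gives
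\[
\|\bmu\|^2=\bmu^\top\bP\bmu+\bmu^\top(\bmu-\bP\bmu)\le\big(K_n^{1/2}n^{-1/4}\|\bmu\|_1+\xi_n^{1/2}\big)\|\bmu\|.
\]
Hence $\|\bmu\|^2=O_p(n^{3/2}+\xi_n)$, and (\ref{eq:pilot}) yields $L_n(\w^*)=O_p(\xi_n+n)=o_p(\xi_n^2)$.

It remains to bound $Q(\w^*,\w^\dagger)$. Put $H_m(\bz)=\sum_ih_{mi}z_i^2$ and $\lambda=\lceil\log n\rceil$. We claim that
\begin{equation}\label{eq:heavy}
\underline n\,Q(\w^*,\w^\dagger)\le\sum_mw_m^\dagger H_m\{\bd(\w^*)\}=O_p(M_nn+\lambda^3\xi_n),
\end{equation}
which suffices by Conditions \ref{c3} and \ref{c4}. The inequality is immediate from the definition of $Q$. Since $\Pr(h_{mi}\ge\lambda)\le1/\lambda!$ and $nM_n\le n^3=o(\lambda!)$, we may assume that all counts are at most $\lambda$. Then $H_m(\bz)\le\lambda\|\bz\|^2$, which proves (\ref{eq:heavy}) for those $n$ with $M_n\ge\lambda$.

Suppose that $M_n<\lambda$. Let $V_m$ be the span of $\{\bd_s:s\ne m\}$, and let $\pi_{mi}\in[0,1]$ be the diagonal entries of the orthogonal projection onto $V_m$. For $\bz\in V_m$ we have $z_i^2\le\pi_{mi}\|\bz\|^2$, so $H_m(\bz)\le T_m\|\bz\|^2$ with $T_m=\sum_ih_{mi}\pi_{mi}$. The counts $\bh_m$ are independent of $V_m$. Given $V_m$, the mean and the variance of $T_m$ are therefore both at most $\sum_i\pi_{mi}\le M_n$. Chebyshev's inequality and a union bound give $T=\max_mT_m=O_p(M_n)$.

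A tree with $w_m^\dagger<1/\lambda$ contributes at most $L_n(\w^*)$ to the sum in (\ref{eq:heavy}). For any other tree, put $t=w_m^*/w_m^\dagger\le\lambda$. Then $\bz=\bd(\w^*)-t\,\bd(\w^\dagger)$ lies in $V_m$, so
\[
H_m\{\bd(\w^*)\}\le2T\|\bz\|^2+2\lambda^3L_n(\w^\dagger)\le4TL_n(\w^*)+(4T\lambda^2+2\lambda^3)L_n(\w^\dagger).
\]
The sum in (\ref{eq:heavy}) is thus $O_p\{M_nL_n(\w^*)+\lambda^3L_n(\w^\dagger)\}=O_p(M_nn+\lambda^3\xi_n)$, as claimed. \qed

\end{document}
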